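# Few Ears, Wider Circles: A k/log k Approximation for the Maximum Circle of Trust

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user of an online social network wants to show a post to many friends while each of k unwanted targets learns of it only with small probability. For two-hop propagation, Dinh, Shen and Thai gave a randomized O(k)-approximation for this Maximum Circle of Trust problem (2-MCT).

We give a deterministic O(k/log k)-approximation that runs in time k^{O(log k)}N^{O(1)} on inputs of length N. This is polynomial for k ≤ 2^{O(√log N)}. Under the Strongish Planted Clique Hypothesis the order of the ratio is exact: for computable f, no algorithm with running time f(k)N^{O(1)} achieves a computable ratio o(k/log k). The algorithm also applies to k-dimensional knapsack.

For instances in which no single friend uses more than a 1−γ fraction of any leakage budget, we also give a randomized O(√(k/γ))-approximation that is polynomial for all k. Its exponent is optimal unless P = NP.

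**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Circle of trust, multidimensional knapsack, dependent random choice, parameterized approximation

## 1. INTRODUCTION

Privacy settings decide who sees a post, but they cannot stop a reader from repeating it. Suppose that Dana is changing jobs and wants to tell her friends, though not her managers. Each friend may mention the news to a manager, so Dana must choose her audience. Dinh, Shen and Thai [9] formalized this choice as the *Maximum Circle of Trust* problem. For two hops and k targets, they proved an approximation ratio of 8k, and hardness within k^{1/2−ε} unless NP = ZPP.

The problem is a k-dimensional knapsack, for which the known general ratios are also linear in k unless the exponent of the running time grows with k (Section 5). Dana may have many friends, but she has few managers. How far can the ratio be lowered if the running time may depend on k, while its exponent may not?

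Our contributions are as follows. Here N is the input length, k ≥ 2, and logarithms are binary.

- For every fixed ε > 0, we obtain the ratio max{16, εk/log k} deterministically in time k^{O(log k)}N^{O(1)}. In polynomial time we obtain the ratio O(k/min{log k, log N/log k}). This is o(k) whenever k → ∞ and k = N^{o(1)} (Theorem 1 and Corollary 1).
- Under the Strongish Planted Clique Hypothesis, we determine the attainable ratios. A computable ratio ρ(k) ≥ 16 is attainable in time f(k)N^{O(1)}, for some computable f, if and only if ρ(k) = Ω(k/log k) (Theorem 2 and Corollary 2).
- If every friend leaves a margin γ in every budget, we obtain the ratio O(√(k/γ)) in randomized polynomial time. The ratio (k/γ)^{1/2−ε} is NP-hard (Theorem 3).

Section 2 defines the problem. Section 3 contains the main algorithm and the matching lower bound. Section 4 treats margins. Section 5 discusses related work, and Section 6 concludes.

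## 2. MODEL AND PROBLEM DEFINITION

### 2.1 Leakage Model

We use the two-hop case of the Sharing-Mentioning Leakage model [9]. The source has a set U of n friends, and there are k unwanted targets, indexed by [k] and distinct from the friends. If the source shares a message with u ∈ U, then u sees it with probability a_u. Having seen it, u mentions it to target j with probability p_{uj}. Different links act independently.

### 2.2 Problem Definition

**PROBLEM 1 (2-MCT).** *Given rational probabilities a_u, p_{uj} and rational thresholds 0 ≤ τ_j < 1, call C ⊆ U a circle of trust (CT) if*

$$1-\prod_{u\in C}(1-a_up_{uj})\le\tau_j\qquad\text{for all } j\in[k].$$

*Find a CT of maximum visibility Σ_{u∈C} a_u.*

We delete each friend u for whom a_u = 0 or {u} is not a CT, and we assume that some friend remains. An algorithm has ratio ρ if it returns a CT of visibility at least OPT/ρ.

## 3. ALGORITHM FOR THE 2-MCT PROBLEM

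### 3.1 Mathematical Programming Formulation

Put w_{uj} = log(1−a_up_{uj})/log(1−τ_j), with w_{uj} = 0 if τ_j = 0. Then 0 ≤ w_{uj} ≤ 1. As in [9], C is a CT exactly when Σ_{u∈C} w_{uj} ≤ 1 for every j. Write ‖w_u‖ = Σ_j w_{uj}. Let ≺_j order the friends by increasing w_{uj}, with ties broken by index.

The weights may be irrational. However, the tests on them below have integer coefficients and amount to comparing products of rationals, so they are performed exactly. For linear programming we compute, in polynomial time, rationals ŵ_{uj} ∈ [w_{uj}, 2w_{uj}]. For W ⊆ U, let LP(W) be

$$\max\sum_{u\in W}a_ux_u\quad\text{subject to}\quad\sum_{u\in W}\hat w_{uj}x_u\le1\ \ (j\in[k]),\qquad 0\le x_u\le 1 .$$

Half the indicator vector of any CT in W is feasible. A vertex has at most k fractional coordinates, and its coordinates equal to 1 form a CT.

For the analysis, fix an optimal CT C\* and put π_u = ka_u/OPT. Thus π(C\*) = k. Since Σ_{u∈C\*}‖w_u‖ ≤ k,

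$$\pi(\{u\in C^*:\ \|w_u\|>4\pi_u\})\le k/4. \tag{1}$$

### 3.2 Approximation Algorithm

Fix integers r ≥ 2 and 1 ≤ L ≤ log k. Our goal is a CT of π-value Ω(min{k, rL}). In the difficult case, C\* has many friends with π_u of order b and ‖w_u‖ = O(b), and we must find about rL/b friends that fit together.

Guessing them would cost n^{rL/b}. Instead, we guess thresholds that separate the solution into two halves, and we solve the halves independently. The main step shows that some part of C\* can be separated by thresholds costing, on average, a factor n^{O(1/L)} each when r is fixed.

Until Algorithm 2, assume

$$2^{L/20}\ge 12000\,rL, \tag{2}$$

and fix an integer b ≥ 1 and a power of two t with tb ≤ rL.

#### 3.2.1 Compatible friends

Call u *light* if ‖w_u‖ ≤ b/2. Define

B(u) = {j : w_{uj} > 1/2} and H(u) = {u} ∪ {j : w_{uj} > 1/(2t)}.

Then B(u) ⊆ H(u) ⊆ U ∪ [k]. A light friend has |B(u)| ≤ b and |H(u)| ≤ tb.

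Say that v is *safe for (u,j)* if w_{uj} + tw_{vj} ≤ 1. Friends u and v are *compatible* if the following hold:

- H(u) ∩ H(v) = ∅;
- v is safe for (u,j) for all j ∈ B(u);
- u is safe for (v,j) for all j ∈ B(v).

In particular, compatible friends are distinct.

**LEMMA 1.** *(a) Any set of at most t pairwise compatible friends is a CT. (b) Any CT P of light friends contains at least |P|/(5t²b) pairwise compatible friends.*

PROOF. (a) Fix j. If j ∈ B(u) for a member u, the load on j is at most w_{uj} + (t−1)(1−w_{uj})/t ≤ 1. Otherwise all weights are at most 1/2 and at most one exceeds 1/(2t). The load is then at most 1/2 + t/(2t) = 1.

(b) Draw an arc u → v between distinct members if w_{vj} > (1−w_{uj})/(2t) for some target j ∈ H(u). The other members have total weight at most 1−w_{uj} on j, so each j creates at most 2t arcs from u. The underlying graph therefore has average degree at most 4t²b. By Turán's theorem it has an independent set of size at least |P|/(4t²b+1). Nonadjacent members are compatible. □

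#### 3.2.2 The search procedure

Set

λ = max{2, ⌈n^{1/L}⌉}, θ = 2^{−1/4}, η = (12000r)^{−2}.

Then n ≤ λ^L ≤ kn. Let R = O(log r) be the least positive integer with θ^R/(1−θ) ≤ η².

A *frame* is a pair (X,h), where X ⊆ U, h ∈ {0,…,L} and |X| ≤ λ^h. For a target j and a level ℓ ≥ 0, sort X by ≺_j and cut it into consecutive *blocks* of size λ^{max(h−ℓ,0)}. The last block may be shorter. There are at most λ^ℓ blocks, and each level refines the previous one. The last element of a block is its *marker*.

We use the universal sets of Naor, Schulman and Srinivasan [14]. For a ground set of size at most N and any d, one can construct in time 2^{O(d)}N^{O(1)} a family of 2^{O(d)} log N subsets with this property: for any two disjoint sets of total size at most d, some member contains the first and misses the second. Let 𝓕_z be such a family on U ∪ [k] for d = ztb.

A *z-split* of a frame consists of:

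- a set J_1 ∈ 𝓕_z, whose complement we call J_2;
- a set I of at most zb targets;
- for each j ∈ I, a level ℓ_j and a marker y_j of that level for j, where Σ_{j∈I} ℓ_j ≤ zb(R+1).

For i = 1, 2, its *side* A_i is the set of all u ∈ U such that

1. H(u) ⊆ J_i and B(u) ⊆ I;
2. y_j is safe for (u,j) for every j ∈ B(u);
3. w_{uj} ≤ w_{y_j j} for every j ∈ I∖J_i.

**Algorithm 1: Search(X, h, W, z)**

```
Input: a frame (X,h), an allowed set W ⊆ U, a power of two z ≤ t
1  if z = 1: return one member of W, or fail if W is empty
2  if h ≥ 1: for each target j and each level-1 block Y for j
3      if Search(Y, h−1, W, z) succeeds: return its output
4  for each z-split of (X,h), with sides A_1 and A_2
5      run Search(X, h, W∩A_1, z/2) and Search(X, h, W∩A_2, z/2)
6      if both succeed: return the union of their outputs
7  fail
```

Line 3 changes only the frame, and line 5 leaves the frame alone. Hence the available markers never depend on W.

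**LEMMA 2.** *A successful call returns z pairwise compatible members of W. The call Search(U, L, W, t) takes time k^{O(r²L)}N^{O(r log r)}.*

PROOF. Let u ∈ A_1 and v ∈ A_2. By condition 1, H(u) ∩ H(v) = ∅. If j ∈ B(u), then j ∈ I∖J_2, so w_{vj} ≤ w_{y_j j}. As y_j is safe for (u,j), so is v. By symmetry, u and v are compatible. The first claim follows by induction.

To count z-splits, choose J_1, then I, then the levels, then the markers. Their number is at most

$$2^{O(ztb)}\log N\cdot(k+1)^{zb}\cdot2^{zb(R+2)}\cdot\lambda^{zb(R+1)}.$$

A path in the recursion tree uses line 3 at most L times, with at most kλ choices each time. It uses line 5 at most once for each of z = t, t/2, …, 2, and these values sum to less than 2t. The two kinds of calls can be interleaved, and the sides chosen, in 2^{O(L+log t)} ways. So the number of calls is at most

$$2^{O(t^2b)}\,k^{O(L+tb)}\,\lambda^{O(L+tbR)}\,(\log N)^{\log t}.$$

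Now t²b ≤ r²L log k, tb ≤ rL and λ^L ≤ N². Also (log N)^{log t} ≤ 2^{(log t)²+(log log N)²} ≤ 2^{O(t²)}N. The time bound follows. □

#### 3.2.3 Why the search succeeds

A set P ⊆ X is *spread* in (X,h) if, for every target and every ℓ ≤ h, each level-ℓ block contains at most θ^ℓ|P| members of P.

Suppose that levels ℓ_j(u) are given for all u ∈ P and j ∈ B(u). Say that u *covers* v if, for every j ∈ B(u), the level-ℓ_j(u) block for j that contains v has a marker that is safe for (u,j). The *cover graph* joins distinct members of P that cover each other.

**LEMMA 3.** *Let P be a spread set of M ≥ 1/η pairwise compatible light friends. There are levels with Σ_{j∈B(u)} ℓ_j(u) ≤ b(R+1) for each u, such that the cover graph has average degree at least 2^{−b/(840r)}M.*

PROOF. Fix u ∈ P and j ∈ B(u). The friends that are safe for (u,j) form an initial segment of ≺_j, and this segment contains P∖{u}. At each level, therefore, at most one block contains a safe friend and has an unsafe marker. At levels ℓ ≥ h there is no such block.

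For v ∈ P∖{u}, let e_j(u,v) be the least e ≥ 0 such that the level-(R+e) block of v has a safe marker. Since P is spread, at most θ^{R+e}M friends v have e_j(u,v) > e. Summing over e ≥ 0 gives

$$\sum_{v\ne u} e_j(u,v)\le\frac{\theta^R}{1-\theta}M\le\eta^2M.$$

Let e(u,v) be the vector of these numbers over j ∈ B(u), and let |·| denote the sum of the entries. By Markov's inequality, for each u at most ηM friends v have |e(u,v)| > ηb. Thus at least M² − M − 2ηM² ≥ (1−3η)M² ordered pairs of distinct friends satisfy both |e(u,v)| ≤ ηb and |e(v,u)| ≤ ηb.

Independently for each u, choose f_u uniformly among the nonnegative integer vectors on B(u) with |f_u| ≤ ηb. Put ℓ_j(u) = R + f_u(j), which respects the bound on the sum of the levels. The sum of η^{|f|} over all nonnegative integer vectors f on B(u) is at most (1−η)^{−b}. Hence u has at most η^{−ηb}(1−η)^{−b} choices.

Each pair counted above is an edge if f_u = e(u,v) and f_v = e(v,u). The expected average degree is therefore at least

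$$M\left((1-3\eta)(1-\eta)^2\eta^{2\eta}\right)^b .$$

We have −log(1−x) ≤ 2x on [0,1/2], and log(1/η) ≤ 2/√η. So the expression in parentheses is at least 2^{−14√η} ≥ 2^{−1/(840r)}. Some choice attains the expectation. □

Call a set S *recoverable from (X,h)* if Search(X, h, W, |S|) succeeds for every W ⊇ S. The output need not be S. For powers of two z ≤ t, define

$$\Delta_z=\frac L{40}\sqrt{z/t},\qquad \mu_1=\frac L{10},\qquad\mu_z=\mu_{z/2}+\Delta_z+1\quad(z\ge2).$$

The Δ_z form a geometric series with sum below L/10. By (2), log t ≤ L/20. Hence

$$\mu_t\le L/4. \tag{3}$$

The following is the key lemma.

**LEMMA 4.** *Let z ≤ t be a power of two and let (X,h) be a frame. Let P ⊆ X consist of pairwise compatible light friends, with*

$$h/4+\mu_z\le\log|P|\le L.$$

*Then P contains a set of size z that is recoverable from (X,h).*

PROOF. We use induction on z and, for fixed z, on h. The case z = 1 is immediate. Let z ≥ 2 and M = |P|.

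*Suppose that P is not spread.* Then some block Y, of a level 1 ≤ ℓ ≤ h, satisfies log|P∩Y| > log M − ℓ/4. By induction, P∩Y contains a z-set that is recoverable from (Y, h−ℓ). This frame is reached from (X,h) by ℓ uses of line 3 with the same target. So the set is recoverable from (X,h).

*Suppose that P is spread.* By (2), M ≥ 2^{L/10} ≥ 1/η, so we may take the cover graph of Lemma 3. We apply dependent random choice [11]. Put Δ = Δ_z and q = ⌈20√(zt)⌉ ≤ 21√(zt). Since tb ≤ rL,

$$\frac{qb}{840r}\le\Delta\qquad\text{and}\qquad q\Delta\ge \frac{Lz}2 .$$

Choose q vertices uniformly and independently, and let P_0 be their common neighborhood. By convexity,

$$\mathbb E|P_0|=\sum_{v\in P}(\deg v/M)^q\ge2^{-qb/(840r)}M\ge2^{-\Delta}M.$$

Call a (z/2)-subset of P *bad* if it has fewer than 2^{−Δ}M common neighbors. A given bad set lies in P_0 with probability at most 2^{−qΔ} ≤ M^{−z/2}. So the expected number of bad sets in P_0 is at most 1.

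Delete one vertex from each bad set in P_0. For some outcome this leaves a set P_1 with no bad subset and

$$|P_1|\ge2^{-\Delta}M-1\ge2^{-\Delta-1}M\ge 2^{h/4+\mu_{z/2}}.$$

By induction, P_1 contains a (z/2)-set S_1 that is recoverable from (X,h). Since S_1 is not bad, its common neighborhood has at least 2^{−Δ}M vertices. By induction again, that neighborhood contains a (z/2)-set S_2 that is recoverable from (X,h). The sets S_1 and S_2 are disjoint and completely joined in the cover graph.

It remains to find a z-split with S_i ⊆ A_i. Let S = S_1 ∪ S_2. The sets H(u), u ∈ S, are disjoint and have total size at most ztb. Choose J_1 ∈ 𝓕_z so that H(u) ⊆ J_i for all u ∈ S_i and i = 1, 2.

Let I be the disjoint union of the sets B(u), u ∈ S. For j ∈ B(u), put ℓ_j = ℓ_j(u), and let y_j be the last marker of that level that is safe for (u,j). Such a marker exists because u covers the other half of S. We have |I| ≤ zb and Σℓ_j ≤ zb(R+1), so this is a z-split.

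Let v ∈ S_i. Conditions 1 and 2 hold by construction. If j ∈ I∖J_i, then j ∈ B(u) for some u in the other half. As u covers v, the marker of the level-ℓ_j block of v is safe for (u,j). This marker comes no earlier than v and no later than y_j. Thus w_{vj} ≤ w_{y_j j}, which is condition 3.

For every W ⊇ S we now have W∩A_i ⊇ S_i. Both calls in line 5 succeed for this split, so S is recoverable. □

#### 3.2.4 The complete algorithm

**Algorithm 2: Approximation for 2-MCT**

```
Input: a 2-MCT instance, integers r ≥ 2 and 1 ≤ L ≤ log k
1  record every singleton
2  for each α ∈ {a_u : u ∈ U}
3      find an optimal vertex x of LP({u : a_u ≤ α})
4      record {u : x_u = 1}
5  if (2) fails: record every CT with at most rL friends
6  else: for each α ∈ {a_u : u ∈ U} and each b = 1, …, rL
7      let t be the largest power of two with tb ≤ rL
8      record the output, if any, of Search(U, L, {u : a_u ≥ α}, t)
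9  return the recorded set of largest visibility
```

**THEOREM 1.** *For all integers r ≥ 2 and 1 ≤ L ≤ log k, Algorithm 2 is a deterministic approximation for 2-MCT with ratio*

$$\max\{16,\ 32k/(rL)\}$$

*and running time k^{O(r²L)}N^{O(r log r)}. The constants in the exponents are absolute.*

PROOF. All recorded sets are CTs, by Section 3.1 and Lemmas 1(a) and 2. If (2) fails, then L = O(log r), so line 5 takes time N^{O(r log r)}. Lemma 2 bounds the remaining time. We show that some recorded set has π-value at least min{k/16, rL/32}.

Suppose that the members of C\* with π_u ≤ 1/16 have total value at least k/4. Take α to be their largest a_u. The LP has π-value at least k/8, and discarding its fractional coordinates loses at most k/16. Line 4 then suffices.

We may thus assume that the members with π_u > 1/16 have total value above 3k/4. If (2) fails, line 5 records either all of them or rL of them, which suffices. So assume (2). By line 1, we may also assume that every π_u is below rL/16.

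By (1), the members of C\* with π_u > 1/16 and ‖w_u‖ ≤ 4π_u have total value at least k/2. There are thus at least 8k/(rL) of them. Each has an integer label ⌈8π_u⌉ < 16π_u < rL, so some label b is shared by at least 8k/(rL)² of them. These friends are light for b and have π_u > b/16.

Let t be as in line 7. By Lemma 1(b) and (2), these friends include at least

$$\frac{8k}{5(rL)^4}\ge2^{L/2}$$

pairwise compatible ones. Choose such a set P with 2^{L/2} ≤ |P| ≤ 2^L. By (3), Lemma 4 applies to P with the frame (U,L) and z = t. Hence line 8 succeeds for α = min_{u∈P} a_u. It returns t friends, each with π_u > b/16. Their total value exceeds tb/16 > rL/32. □

**COROLLARY 1.** *For every fixed ε > 0, 2-MCT has deterministic algorithms with*

*(a) ratio max{16, εk/log k} and running time k^{O(log k)}N^{O(1)};*

*(b) ratio max{16, εk/min{log k, log N/log k}} and polynomial running time.*

PROOF. Take r = max{2, ⌈64/ε⌉}. For (a), let L = ⌊log k⌋. For (b), let L = ⌊min{log k, log N/log k}⌋, so that k^L ≤ N. Use ⌊x⌋ ≥ x/2 for x ≥ 1. □

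The proofs use no relation between a_u and w_{uj}. They apply unchanged to k-dimensional knapsack with nonnegative rational data, after each capacity is scaled to 1.

### 3.3 Inapproximability Results

We show that the factor log k cannot be replaced by any faster-growing function, under the following assumption of Manurangsi, Rubinstein and Schramm [13].

**Strongish Planted Clique Hypothesis.** *There is β ∈ (0,1/2) such that no ν^{o(log ν)}-time algorithm does both of the following. It accepts G(ν,1/2) with probability at most 1/3. It accepts with probability at least 2/3 when a clique is planted on ⌈ν^β⌉ random vertices.*

The reduction needs a set system. Call the elements of [b]×[K] *slots*.

**LEMMA 5.** *Let K, b ≥ 2 and m ≤ 2^{b/2}. There are sets S_1, …, S_m of b slots each with the following property. For any 16K² distinct indices, at least (bK)²/24 pairs of slots lie together in one of the corresponding sets.*

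PROOF. Form each set by taking one random slot from each of the b rows. By the AM–GM inequality, it lies inside a fixed set of fewer than bK/2 slots with probability less than 2^{−b}. Since m^{2K}·2^{bK}·2^{−2Kb} ≤ 1, there is an outcome in which any 2K of the sets cover at least half of the slots.

Divide 16K² sets into 8K bundles of 2K sets. On average a slot is covered by at least 4K bundles, so at least a third of the slots are covered by at least 2K bundles. Each such slot lies in 2K of the sets. It is therefore paired with at least bK/2 − 1 ≥ bK/4 other slots. This gives at least (1/2)(bK/3)(bK/4) pairs. □

**THEOREM 2.** *Assume the Strongish Planted Clique Hypothesis. Let f and ρ ≥ 1 be computable rational-valued functions with inf_{k≥2} ρ(k)(log k)/k = 0. Then no algorithm approximates 2-MCT within ρ(k) in time f(k)N^{O(1)}. This holds even if all a_u equal 1 and all τ_j equal 1/2.*

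PROOF. Suppose that such an algorithm exists. Given K ≥ 2, choose k ≥ 2 with ρ(k) ≤ k/(256K²⌈log k⌉). Put b = 2⌈log k⌉ and m = ⌊k/(2b)⌋. Then

$$16K^2\rho(k)\le m\le2^{b/2}.$$

Take the sets of Lemma 5.

*Construction.* Let G have ν vertices, where log ν ≥ bK. Put q = ⌈48 log ν/(bK)⌉, so that 48 log ν ≤ bKq ≤ 49 log ν. Partition the vertices into nearly equal classes V_g, one for each slot g. A *value* of g is a q-subset of V_g. Number the values of each slot by distinct integers in [D], where D = ν^q.

Create a friend (i,σ) for each i ∈ [m] and each assignment σ of values to the slots of S_i whose union is a clique of G. Create targets (i,g,+) and (i,g,−) for all i and g ∈ S_i. Add isolated targets to bring their number from 2mb to k. All sharing probabilities are 1 and all thresholds are 1/2.

Consider a friend (i,σ) and a slot g ∈ S_i. Let x be the number of σ(g), and set

$$e^+=(2m)^{-x},\qquad e^-=(2m)^{-(D+1-x)}.$$

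This friend mentions the message

- to (i,g,±) with probability 1 − 1/(2(1−e^±));
- to (i′,g,±) with probability e^±/m, for every i′ ≠ i with g ∈ S_{i′}.

All other mentioning probabilities are 0. Since bq ≤ 49(log ν)/K, the instance can be written in time k^{O(1)}ν^{O((log ν)/K)}.

*Planted case.* With probability 1−o(1), every class contains at least q planted vertices. Give each slot a value made of planted vertices, and take the m resulting friends. Each nonisolated target remains uninformed with probability at least

$$\frac{(1-e/m)^{m-1}}{2(1-e)}\ge\frac12,$$

where e is the common value of e^± at its slot. So OPT ≥ m, and the algorithm returns at least 16K² friends.

*Random case.* A CT cannot contain two friends with the same index i. Indeed, e^± ≤ 1/4, so they would leave a target (i,g,+) uninformed with probability at most (2/3)² < 1/2.

Nor can a CT contain friends (i,σ) and (i′,σ′) that disagree on a common slot g. For one of the two signs, their numbers e and e′ satisfy e′ ≥ 2me. The target (i,g,±) of that sign is then uninformed with probability at most (1−e′/m)/(2(1−e)) < 1/2.

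By Lemma 5, a CT of size 16K² thus assigns values to slots so that at least (bK)²/24 pairs of values are completely joined in G. These give at least (bKq)²/24 distinct edges. Take a union bound over the set of slot pairs and the values. In G(ν,1/2), such a CT exists with probability at most

$$2^{(bK)^2}\,\nu^{bKq}\,2^{-(bKq)^2/24}\le2^{-47\log^2\nu}.$$

We therefore distinguish the two cases by accepting when the algorithm returns at least 16K² friends.

*Choice of K.* Spend ν steps on a fixed computation that, for K = 2, 3, …, finds a suitable k, the sets S_i and the number f(k). Use the largest completed K with k ≤ ν, f(k) ≤ ν and bK ≤ log ν. This K tends to infinity with ν. The total time is then ν^{o(log ν)}, which contradicts the hypothesis. □

Combining this with Corollary 1(a) gives a characterization.

**COROLLARY 2.** *Assume the Strongish Planted Clique Hypothesis. A computable ratio ρ(k) ≥ 16 is attainable for 2-MCT in time f(k)N^{O(1)}, for some computable f, if and only if ρ(k) = Ω(k/log k).*

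## 4. THE 2-MCT PROBLEM WITH A MARGIN

In the preceding reduction, a single friend almost exhausts a budget. Say that an instance has *margin* γ, for a given rational γ ∈ (0,1/2], if all w_{uj} ≤ 1−γ. A margin allows a better ratio in polynomial time, however large k is.

**THEOREM 3.** *(a) On instances with margin γ, a randomized polynomial-time algorithm finds a CT of expected visibility Ω(√(γ/k))·OPT.*

*(b) For fixed ε > 0 and rational β ∈ [0,1], approximation within (k/γ)^{1/2−ε} is NP-hard, even on instances with margin γ = Θ(k^{−β}).*

PROOF. (a) Put κ = ⌈√(k/γ)⌉ and α = 128κ. We return the better of the best singleton and the set constructed below. The singleton suffices unless every π_u is below k/κ ≤ γκ, so assume this.

Let W = {u : Σ_j ŵ_{uj} ≤ 8γκ}. By (1), an optimal solution x of LP(W) has value at least 3·OPT/8. Sample each u ∈ W independently with probability x_u/α. Discard u if, for some j, the load of u and the sampled friends preceding u in ≺_j exceeds 1. The survivors form a CT, as one sees by considering the last survivor in each order.

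Fix u and j, and write w = w_{uj}. Let Y be the load of the sampled predecessors, which is independent of whether u is sampled. Then E Y ≤ 1/α and Var Y ≤ w/α.

- If w > 1/2, Markov's inequality gives Pr[Y > 1−w] ≤ 1/(αγ) ≤ 2w/(αγ).
- If w ≤ 1/2, Chebyshev's inequality gives Pr[Y > 1/2] ≤ 16w/α ≤ 8w/(αγ).

A sampled friend is thus discarded with probability at most 8‖w_u‖/(αγ) ≤ 1/2. The expected visibility is at least 3·OPT/(16α).

(b) Given a graph on ν ≥ 2 vertices, put d = max{2, ⌈ν^{2β/(1+β)}⌉} and γ = 1/(4d). Create a friend with sharing probability 1 for each vertex.

Divide the neighbors of each vertex v into ⌈ν/d⌉ groups of size at most d, some possibly empty. Create a target with threshold 1/2 for each group. The group's members mention the message to it with probability 1/(2d) = 2γ, and v does so with probability 1 − 1/(2(1−γ)).

The whole group respects the threshold, because (1−1/(2d))^d ≥ 1/2. So does v alone. But v together with any member violates it, because (1−2γ)/(2(1−γ)) < 1/2. Hence the CTs are exactly the independent sets.

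The nonzero weights are 1 + log(1−γ) ≤ 1−γ and −log(1−2γ) ≤ 1/2, so the margin is γ. Moreover, k = ν⌈ν/d⌉ gives γ = Θ(k^{−β}) and k/γ ≤ 8ν². The claim follows because maximum independent set is NP-hard to approximate within ν^{1−ε} for every ε > 0 [17]. □

## 5. RELATED WORK

The model, its integer program and the 8k ratio are due to Dinh, Shen and Thai [9]. Shen et al. [15] study hardness and approximation schemes for selective sharing.

For k-dimensional knapsack, a ratio of O(k) in polynomial time is classical [4, 16]. Enumeration followed by rounding an LP vertex [4, 12] gives ratio 1 + k/q in time N^{O(q)}. Reaching k/log k in this way takes time N^{O(log k)}, whereas the exponent of N in Corollary 1 is constant. The recent approximation scheme of Bringmann, Kulik and Węgrzycki [3] runs in time n^{(k−1)/(2ε)+O(k)}. That paper lists O(k) as the polynomial-time ratio for unbounded k.

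The closest work is by Doron-Arad, Kulik and Manurangsi [10]. They obtain ratio O(√k) in time (k log W)^{O(k²)} + N^{O(1)}, where W is the largest integer capacity. This ratio is better than ours for short numbers, but on general inputs the exponent of their running time depends on k. The instances of Theorem 2 use long numbers. They also rule out ratio o(√k) in time f(k)N^{O(1)} under Gap-ETH. Refutations of ETH have since been announced (see [3, footnote 1]), and we assume neither ETH nor Gap-ETH.

Several of our tools are borrowed. Lemma 4 uses the basic dependent random choice argument as presented by Fox and Sudakov [11]. Passing to a spread subset is a density increment of the kind used for sunflowers [1]. Recursive separation by universal sets comes from divide-and-color algorithms [8, 14].

In Theorem 2, testing equality with two opposite constraints follows [10]. Using dispersers and small cliques to amplify a gap follows [5, 13]. The rounding in Theorem 3 is the sort-and-alter method of [2, 7]. Chekuri, Quanrud and Torres [7] obtain ratio O(max_u‖w_u‖/γ²) with it, and our analysis saves a factor 1/γ in that bound. The reduction in Theorem 3 interpolates between the usual encodings of independent set by edge constraints and by neighborhood constraints (see [6, 7, 9]).

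## 6. CONCLUDING REMARKS

We lowered the ratio for 2-MCT from O(k) to O(k/log k), in time k^{O(log k)}N^{O(1)}. Under the Strongish Planted Clique Hypothesis, this order is optimal among algorithms whose exponent does not depend on k.

Two questions remain. When k = N^{Ω(1)} and there is no margin, our polynomial-time guarantee is still linear in k, and we do not know whether o(k) is possible there. We also do not know whether Theorem 2 follows from a worst-case assumption such as FPT ≠ W[1]. Our results concern two hops and make no claim about longer propagation.
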